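# Diversity-Weighted Distributed Learning: Minimax Theory and an Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In divide-and-conquer learning, a server averages $m$ local empirical risk minimizers, each computed from $n=N/m$ examples. The server also sees how these estimates differ from one another. We determine how much this diversity is worth in well-specified binary regression with an unknown input distribution, fixed dimension $d$, and $m$ at most polynomial in $n$. For the logistic link, giving less weight to the more diverse estimates improves the excess risk from $1/N+1/n^2$ to $1/N+1/n^4$, and no function of the local estimates has a better rate. For $N^{1/2}\ll m\ll N^{3/4}$, this rule also attains the exact minimax constant, which is $(d+10)/8$ times the centralized one. For every other regular link, including probit, no rule improves on the rate of the plain average.

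## I. Introduction

A sample too large for one machine is often split into blocks that are fitted separately. Only the fitted models are kept, and they are merged afterwards. This needs a single round of communication and no change to the local solver.

We study the merging step. A sample of $N$ independent examples $z=(x,y)$ from an unknown distribution $\mathbb P$ is divided into blocks $\mathcal S_1,\dots,\mathcal S_m$ of size $n$. Over the linear space $\mathcal H=\{w\in\mathbb R^d:\|w\|\le B\}$, worker $i$ computes
$$\hat w_i=\arg\min_{w\in\mathcal H}\hat R_i(w),\qquad \hat R_i(w)=\frac1n\sum_{z\in\mathcal S_i}\ell(w,z),$$
breaking ties by least norm. The usual output is $\bar w=\frac1m\sum_i\hat w_i$. Let $R(w)=\mathbb E\,\ell(w,z)$, with minimizer $w_*$.

For smooth losses with strongly convex risk, Zhang, Duchi and Wainwright [1] obtained
$$\mathbb E\|\bar w-w_*\|^2=\mathcal O\Big(\frac1N+\frac1{n^2}\Big).\tag{1}$$
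The second term is a squared bias shared by all workers, and it dominates once $m\gg\sqrt N$. Liu, Li and Wang [2] gave a risk bound from which a multiple of the *diversity* $m^{-2}\sum_{i,j}\|\hat w_i-\hat w_j\|^2$ is subtracted. They then proposed to push the local estimates apart.

That diversity term can be computed by the server. This suggests a different question: **how much can the server gain from the diversity that is already there?** The best possible performance is
$$\mathcal M(m,n)=\inf_{\mathcal A}\sup_{\mathbb P}\ \mathbb E\big[R(\mathcal A(\hat w_1,\dots,\hat w_m))-R(w_*)\big],$$
where $\mathcal A$ ranges over all measurable rules with values in $\mathcal H$.

We make two contributions. The first is a new rule. Define the diversity of worker $i$ by
$$D_i=(\hat w_i-\bar w)^{\mathrm T}S^{+}(\hat w_i-\bar w),\qquad S=\frac1m\sum_{j=1}^m(\hat w_j-\bar w)(\hat w_j-\bar w)^{\mathrm T},$$
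where $S^+$ is the pseudo-inverse. With $\bar D=\frac1m\sum_iD_i$, let $\tilde w$ be the projection onto $\mathcal H$ of
$$\frac1m\sum_{i=1}^m\Big(1-\frac{D_i-\bar D}{4}\Big)\hat w_i.\tag{2}$$
For canonical generalized linear models, $\tilde w$ has excess risk $\mathcal O(1/N+1/n^4)$.

The second contribution is a set of matching lower bounds for binary regression. They show that
$$\mathcal M(m,n)\asymp\begin{cases}1/N+1/n^4&\text{for the logistic link},\\ 1/N+1/n^2&\text{for every other regular link},\end{cases}$$
and that (2) has the optimal constant for the logistic link when $n\ll m\ll n^3$. We know of no earlier determination of $\mathcal M$ in these models beyond $m\asymp\sqrt N$.

Section II states the results and compares them with earlier work. Section III gives the algorithm, Section IV works out an example, and Section V concludes. The proofs are in Section VI.

## II. Error Analysis of Aggregation Rules

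### A. Assumptions

The loss is a negative log-likelihood $\ell(w,z)=L(w^{\mathrm T}x,y)$, without a regularizer. Primes on $L$ denote derivatives in its first argument.

**Assumption 1.** The inputs satisfy $\|x\|\le1$ and $\mathbb E\,xx^{\mathrm T}\succeq\mu\mathbf I$, for a fixed $0<\mu<1/d$. Given $x$, the label follows the model with a parameter $w_*$ such that $\|w_*\|\le B/2$.

The supremum defining $\mathcal M$ is over all such $\mathbb P$. A rule may depend on the loss and on $d,B,\mu,m,n$. We consider two kinds of model.

**Assumption 2 (canonical model).** Given $\eta=w_*^{\mathrm T}x$, the label has density $e^{y\eta-\psi(\eta)}$ with respect to a fixed measure, where $\psi$ is finite on $\mathbb R$ and $\psi''>0$. The loss is $L(\eta,y)=\psi(\eta)-y\eta$.

**Assumption 3 (regular binary link).** The label lies in $\{0,1\}$ and $\mathbb P(y=1\mid x)=F(w_*^{\mathrm T}x)$. Here $F:\mathbb R\to(0,1)$ is a real-analytic distribution function with $(\log F)''<0$ and $(\log(1-F))''<0$. The function $\rho=F'/F$ satisfies
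$$\rho^{(j)}(\eta)=o\big(\rho(\eta)^{j+1}\big)\quad\text{as }\eta\to-\infty,\qquad j\ge1.\tag{3}$$

We call $F$ *logistic* if $\log(F/(1-F))$ is affine. After rescaling $y$, such a model satisfies Assumption 2, as do Gaussian and Poisson regression.

Assumption 3 covers the logistic, complementary log-log and probit links. For the first two, $\rho$ is an analytic function of an exponential of $\eta$ and has a positive limit at $-\infty$, which gives (3). For probit, $\rho'=-\rho(\rho+\eta)$ and $\rho+\eta=o(\rho)$. By induction, $\rho^{(j)}=(\rho+\eta)P_j+Q_j$ with polynomials $P_j,Q_j$ of degree at most $j$ in $(\rho,\eta)$, and (3) follows.

Constants $c,C$ may depend on the model and on $d,B,\mu$.

### B. A Faster Rate from Diversity

**Theorem 1.** *Under Assumptions 1 and 2, for all $m$ and $n$,*
$$\sqrt{\mathbb E[R(\tilde w)-R(w_*)]}\le\sqrt{\frac{d(d+10)}{16N}}\Big(1+\frac C{\sqrt m}+\frac C{\sqrt n}\Big)+\frac C{n^2}.$$

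The rate $1/N$ therefore persists up to $m\asymp N^{3/4}$. The weights in (2) use neither $\psi$, nor $n$, nor the input distribution.

### C. Minimax Rates

**Theorem 2.** *Let Assumptions 1 and 3 hold. Put $\kappa=2$ if $F$ is logistic and $\kappa=1$ otherwise. For every integer $K\ge1$ there are $c_K>0$ and $n_K$ such that, for $n\ge n_K$ and $m\le n^K$,*
$$c_K\Big(\frac1N+\frac1{n^{2\kappa}}\Big)\le\mathcal M(m,n)\le C\Big(\frac1N+\frac1{n^{2\kappa}}\Big).$$

**Corollary 1.** *Let $m\asymp N^a$ with $1/2<a<1$. Some rule attains excess risk $\mathcal O(1/N)$ if and only if the link is logistic and $a\le3/4$.*

### D. The Exact Constant

**Theorem 3.** *Let Assumption 1 hold with a logistic link, and let $n\to\infty$. Then*
$$N\,\mathcal M(m,n)\to\begin{cases}\dfrac d2&\text{if }m/n\to0,\\[2mm] \dfrac d2\cdot\dfrac{d+10}8&\text{if }m/n\to\infty\text{ and }m/n^3\to0.\end{cases}$$
*The first limit is attained by $\bar w$ and the second by $\tilde w$.*

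The centralized constant is $d/2$. Crossing the threshold $m\asymp\sqrt N$ thus costs exactly the factor $(d+10)/8$.

### E. Comparison with Related Work

The bound (1) holds for convex losses on a compact convex set when $w_*$ is interior, $\nabla^2R(w_*)\succeq c\mathbf I$, and the first three derivatives of the loss are bounded [1]. It therefore applies uniformly under Assumptions 1 and 3. Lower bounds and error expansions for the plain average appear in [3], [4], and deterministic weighted averages are analyzed in [5]. Those results do not constrain nonlinear rules. Median-type rules [6] add robustness, but their bounds retain the $n^{-2}$ term.

The closest work is that of Liu and Ihler [7], who also consider arbitrary functions of local maximum likelihood estimates. They fix $m$ and take a fully parametric family, so the loss of efficiency is of second order. Here $m$ grows and the input distribution is an unknown nuisance. The loss then appears in the leading constant and in the rate.

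One can also reduce the bias by changing the protocol. A second local fit on a subsample gives the bound $1/N+1/n^3$ [1]. Workers can correct their own bias [8], or take part in another round [9]. Our lower bounds do not apply to these protocols, all of which need further access to the data. Rule (2) needs only the fitted models.

Several ingredients are classical. These are the bias and third cumulant of the maximum likelihood estimator [10], [11], the multivariate skewness vector [12] that underlies (2), and saddlepoint densities of M-estimators [13], [14]. We derive the versions that we use.

## III. Diversity-Weighted Averaging (DWA)

### A. The Algorithm

**Algorithm 1 (DWA).**

1. *Each worker $i$:* compute $\hat w_i$ and send it to the server.
2. *Server:* compute $\bar w$, $S$ and $D_1,\dots,D_m$.
3. *Output:* the projection onto $\mathcal H$ of $\bar w-\frac1{4m}\sum_iD_i(\hat w_i-\bar w)$, an expression equal to (2).

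**Remark 1.** The diversity of [2] is proportional to $\operatorname{tr}S$. The vector $\hat w_i-\bar w$ is proportional to the difference between $\hat w_i$ and the mean of the other estimates, which the algorithm of [2] enlarges. DWA leaves the estimates in place and gives the distant ones smaller, possibly negative, weights.

### B. Complexity

Local computation and communication are the same as for plain averaging. The server performs $\mathcal O(md^2+d^3)$ operations.

## IV. An Exact Example

The effect of (2) can be computed exactly in exponential regression, a canonical model whose parameter ranges over a half-line. Let $d=1$ and $x>0$, and let $y$ be exponential with rate $w_*x$. The unconstrained local estimate is $nw_*$ divided by a Gamma$(n,1)$ variable. For $n>3$, as $m\to\infty$, the plain average and (2) converge respectively to
$$w_*\Big(1+\frac1{n-1}\Big)\qquad\text{and}\qquad w_*\Big(1-\frac3{(n-1)(n-3)}\Big).$$
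At $n=100$, the relative error falls from $1.01\%$ to $0.031\%$.

## V. Conclusion

Among regular binary links, the diversity of the local estimates improves the minimax rate only for the logistic one. In that case it squares the bias term, and no rule can do more. These statements concern fixed dimension, equal blocks, a correctly specified model and polynomially many workers. The exact constants for $m\asymp n$ and for $m\gtrsim n^3$ remain open.

## VI. Proof

### A. The Key Idea

The server has $m$ independent draws from the law of one local estimate $\hat w$. In a canonical model, a single tensor governs both the leading bias and the third moment of this law. The bias can therefore be estimated from the draws. For the lower bounds, we expand the density of $\hat w$ to all orders and find a change of input distribution that imitates a shift of $w_*$.

We will use one elementary fact repeatedly. Outside an event of probability $Ce^{-cn}$, the empirical second-moment matrix of a block is at least $\mu\mathbf I/2$. Its empirical risk $\hat R$ is then strongly convex on $\mathcal H$, so
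$$\|\hat w-w_*\|\le C\|\nabla\hat R(w_*)\|.\tag{4}$$
Likewise, $R(w)-R(w_*)\asymp\|w-w_*\|^2$ on $\mathcal H$.

### B. Proof of Theorem 1

Expression (2) is affine equivariant. We may therefore use coordinates in which $\nabla^2R(w_*)=\mathbf I$, at the cost of uniformly bounded changes in the constants.

Write $X=\mathcal O_*(a)$ if $\|X\|_{L^p}\le C_pa$ for every finite $p$. For a symmetric 3-tensor $T$ and a matrix $A$, put $T[A]_a=\sum_{b,c}T_{abc}A_{bc}$. All lemmas are proved at the end of this section.

**Lemma 1.** *Let $T=\mathbb E[\psi'''(w_*^{\mathrm T}x)x^{\otimes3}]$ and $Z=\sqrt n(\hat w-\mathbb E\hat w)$. Then*
$$\mathbb E\hat w-w_*=-\frac{T[\mathbf I]}{2n}+\mathcal O(n^{-2}),$$
$$\mathbb EZ^{\otimes2}=\mathbf I+\mathcal O(n^{-1}),\qquad\mathbb EZ^{\otimes3}=-\frac{2T}{\sqrt n}+\mathcal O(n^{-3/2}).$$
*Each moment of $Z$ is within $\mathcal O(n^{-1/2})$ of the corresponding standard Gaussian moment.*

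We may assume that $n$ is large, since otherwise the term $C/n^2$ covers the claim. Let $\hat M=(\hat M_1,\hat M_2,\hat M_3)$ with $\hat M_j=\frac1m\sum_iZ_i^{\otimes j}$. Then (2) equals $\mathbb E\hat w+n^{-1/2}\Psi(\hat M)$, where
$$\Psi(M)=M_1-\tfrac14C_3[C_2^+]$$
and $C_2,C_3$ are the central moments corresponding to the raw moments $M$. By Lemma 1, the terms of order $1/n$ cancel:
$$\mathbb E\hat w+n^{-1/2}\Psi(\mathbb E\hat M)=w_*+\mathcal O(n^{-2}).$$

The map $\Psi$ is smooth near $M^0=(0,\mathbf I,0)$. Its derivative there is
$$\delta M_1-\tfrac14\big(\delta M_3[\mathbf I]-(d+2)\delta M_1\big).$$
We have $\mathbb E\hat M=M^0+\mathcal O(n^{-1/2})$ and, by Rosenthal's inequality, $\hat M-\mathbb E\hat M=\mathcal O_*(m^{-1/2})$. Thus $\hat M$ leaves a fixed neighborhood of $M^0$ with probability $\mathcal O(m^{-p})$ for every $p$. That event is negligible, because $\sum_iD_i\le md$ gives
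$$\|\Psi(\hat M)\|\le(1+d/2)\max_i\|Z_i\|=\mathcal O_*(m).$$

Put $\Phi(\zeta)=\frac14(d+6-\|\zeta\|^2)\zeta$. By Taylor's formula, (2) differs from $w_*$ by
$$\frac1{m\sqrt n}\sum_{i=1}^m\big(\Phi(Z_i)-\mathbb E\Phi(Z)\big)+\mathcal O_*\Big(\frac{m^{-1/2}+n^{-1/2}}{\sqrt N}+\frac1{n^2}\Big).\tag{5}$$
For a standard Gaussian $\zeta$, the first three moments of $\|\zeta\|^2$ are $d$, $d(d+2)$ and $d(d+2)(d+4)$. Hence
$$\mathbb E\Phi(\zeta)=0,\qquad\operatorname{Cov}\Phi(\zeta)=\frac{d+10}8\,\mathbf I.\tag{6}$$
By Lemma 1, the first term of (5) has squared $L^2$ norm $\frac{d(d+10)}{8N}(1+\mathcal O(n^{-1/2}))$.

All of (5) is $\mathcal O_*(a)$ with $a=N^{-1/2}+n^{-2}$. The projection is therefore active with probability $\mathcal O(a^p)$ for every $p$, and it changes (5) by $\mathcal O_*(a^2)$. Finally, on $\mathcal H$,
$$\sqrt{R(w)-R(w_*)}=\|w-w_*\|/\sqrt2+\mathcal O(\|w-w_*\|^2).$$
Taking $L^2$ norms proves the theorem. ∎

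### C. Proof of Theorem 2

The upper bounds are (1) and Theorem 1. The lower bound $c/N$ holds even when the whole sample is observed. Indeed, for a fixed input distribution, parameters at distance $c/\sqrt N$ give samples with small Kullback–Leibler divergence. It remains to prove $\mathcal M\ge c_Kn^{-2\kappa}$.

*A local family.* Fix a smooth density $f_0$, compactly supported in the open unit ball, with $\mathbb E_0xx^{\mathrm T}\succ\mu\mathbf I$. Here $\mathbb E_0$ denotes expectation under $f_0$. Since $L'$ never vanishes, we can fix $\theta_0$ with $0<\|\theta_0\|<B/2$ and
$$L'(\eta,y)+\eta L''(\eta,y)\ne0\qquad\text{for }|\eta|\le2\|\theta_0\|.\tag{7}$$

Take finitely many smooth functions $a_j(x)$ with $\mathbb E_0a_j=0$. For $\xi=(\theta,\alpha)$, let $\mathbb P_\xi$ have input density $f_0(1+\sum_j\alpha_ja_j)$ and parameter $w_*=\theta$. Assumption 1 holds for $\xi$ near $\xi_0=(\theta_0,0)$.

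Write $g=\nabla_w\ell(w,z)$. At $w=\theta$ we have $\mathbb E_\xi g=0$ and $\mathbb E_\xi gg^{\mathrm T}=\mathbb E_\xi\nabla^2\ell=:H_\xi$. Put $H=H_{\xi_0}$. Near $(\theta_0,\xi_0)$, the implicit function theorem gives a smooth minimizer $s=s(w,\xi)$ of $\mathbb E_\xi e^{s^{\mathrm T}g}$. Define
$$J=-\log\mathbb E_\xi e^{s^{\mathrm T}g},\qquad\tilde{\mathbb E}[\,\cdot\,]=e^J\,\mathbb E_\xi[\,\cdot\;e^{s^{\mathrm T}g}],$$
$$\tilde H=\tilde{\mathbb E}\nabla^2\ell,\qquad\tilde V=\tilde{\mathbb E}gg^{\mathrm T}.$$
Then $\tilde{\mathbb E}g=0$, and
$$s=\theta-w+\mathcal O(\|w-\theta\|^2),\qquad J=\tfrac12(w-\theta)^{\mathrm T}H_\xi(w-\theta)+\mathcal O(\|w-\theta\|^3).\tag{8}$$

From now on, $u=w-\theta_0$, $\eta=\theta_0^{\mathrm T}x$ and $t=u^{\mathrm T}x$. For multi-indices $\beta$, put
$$k(w,x)=\mathbb E_{\xi_0}\big[e^{s(w,\xi_0)^{\mathrm T}g}\mid x\big],\qquad k_\beta(x)=\partial_w^\beta k(\theta_0,x).$$
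Since $s$ is a stationary point, at $\xi_0$ we have
$$\partial_{\alpha_j}J=-e^J\,\mathbb E_0[a_j(x)k(w,x)].\tag{9}$$

**Lemma 2.** *For large $n$, the law of $\hat w$ under $\mathbb P_\xi$ has a density $q_\xi$ near $\theta_0$. There are smooth functions $b_j(w,\xi)$ such that, for every $K$ and uniformly near $(\theta_0,\xi_0)$,*
$$\log q_\xi(w)=\frac d2\log n-nJ+\sum_{j=0}^Kn^{-j}b_j+\mathcal O(n^{-K-1}),$$
*with $b_0=\log\det\tilde H-\frac12\log\det(2\pi\tilde V)$.*

*If $F$ is logistic, then $s=\theta-w$, $\tilde V=\tilde H$ and*
$$k=\exp\{\psi(\eta+t)-\psi(\eta)-t\psi'(\eta+t)\}.\tag{10}$$
*In that case, with $\psi_j=\psi^{(j)}$ and $\tilde T=\tilde{\mathbb E}[\psi_3(w^{\mathrm T}x)x^{\otimes3}]$, there is a smooth function $Q$ such that*
$$b_1=\tfrac18\tilde{\mathbb E}\big[(\psi_4-\psi_2^2)(w^{\mathrm T}x)\,(x^{\mathrm T}\tilde H^{-1}x)^2\big]+Q(\tilde H,\tilde T).\tag{11}$$

**Lemma 3.** *The functions $1$ and $k_\beta$, $|\beta|\ge2$, are linearly independent in $L^2(f_0)$.*

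**Lemma 4.** *For every $r\ge3$ there is a smooth $a_*$ with $\mathbb E_0a_*=0$ and the following properties, where a dot denotes the derivative at $\xi_0$ in the direction $a_*$.*

- *If $F$ is not logistic, then $\dot J=\mathcal O(\|u\|^{r+1})$ and $\nabla_w\dot b_0(\theta_0)\ne0$.*
- *If $F$ is logistic, then $\dot J$ and $\dot b_0$ are $\mathcal O(\|u\|^{r+1})$, and $\nabla_w\dot b_1(\theta_0)\ne0$.*

*Matching the densities.* Take $r=2K+2$. Use the directions $k_\beta-\mathbb E_0k_\beta$ for $2\le|\beta|\le r$, with coefficients $\alpha$, and the direction $a_*$, with coefficient $\tau$. For $\xi=(\theta,\alpha,\tau)$, set
$$\Gamma(\xi,\epsilon)=\Big(\partial_w^\beta\Big[J-\sum_{j=0}^K\epsilon^{j+1}b_j\Big]_{w=\theta_0}\Big)_{1\le|\beta|\le r}.$$

The Jacobian of $\Gamma$ in $(\theta,\alpha)$ at $(\xi_0,0)$ is invertible. By (8), its rows with $|\beta|=1$ are $(-H,0)$. By (9) and Leibniz's rule, the remaining diagonal block is, up to sign, a unitriangular matrix times the covariance matrix of the $k_\beta$. That covariance matrix is nonsingular by Lemma 3.

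The implicit function theorem now gives a smooth $\xi(\tau,\epsilon)$, with last coordinate $\tau$, such that
$$\Gamma(\xi(\tau,\epsilon),\epsilon)=\Gamma(\xi_0,\epsilon),\qquad\xi(0,\epsilon)=\xi_0.\tag{12}$$
By Lemma 4, $\partial_\tau\Gamma(\xi_0,\epsilon)=\mathcal O(\epsilon^\kappa)$. Differentiating (12) therefore gives
$$\partial_\tau\theta(0,\epsilon)=-\epsilon^\kappa H^{-1}\nabla_w\dot b_{\kappa-1}(\theta_0)+\mathcal O(\epsilon^{\kappa+1}).$$
The leading coefficient is nonzero, so we can fix a small $\tau\ne0$ with $\partial_\epsilon^\kappa\theta(\tau,0)\ne0$. By (8), the equations in (12) with $|\beta|=1$ force $\theta(\tau,0)=\theta_0$. Hence the parameter $\theta_n$ of $\xi_n=\xi(\tau,1/n)$ satisfies, for large $n$,
$$c_Kn^{-\kappa}\le\|\theta_n-\theta_0\|\le C_K/n.\tag{13}$$

*Indistinguishability.* Let $U_n=\{w:\|u\|\le n^{-1/2}\log n\}$. By (4) and Hoeffding's inequality, $\hat w\in U_n$ with probability $1-\mathcal O(e^{-c\log^2n})$ under both $\xi_0$ and $\xi_n$.

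By Lemma 2 and (12), on $U_n$ the function $\log(q_{\xi_n}/q_{\xi_0})$ equals a constant plus
$$\mathcal O\big(n\|u\|^{r+1}+n^{-K-1}\big)=o(n^{-K}).$$
Comparing the masses of $U_n$ shows that the constant is also $o(n^{-K})$. The two laws of $\hat w$ are thus at total variation distance $o(n^{-K})$. Since $m\le n^K$, the two laws of $(\hat w_1,\dots,\hat w_m)$ are at distance $o(1)$.

Under one of the two distributions, any rule therefore misses $w_*$ by at least $\|\theta_n-\theta_0\|/2$ with probability at least $1/2-o(1)$. Now (13) completes the proof. ∎

### D. Proof of Theorem 3

We use the local asymptotic minimax theorem [15, Theorem 3.11.5] in the following form. Suppose that a sequence of experiments indexed by $h\in\mathbb R^d$ has log-likelihood ratios $h^{\mathrm T}W_n-\frac\iota2\|h\|^2+o_P(1)$ under $h=0$, where $W_n\Rightarrow\mathcal N(0,\iota\mathbf I)$. Then all estimators $\hat h_n$ and all $A>0$ satisfy
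$$\sup_{E\text{ finite}}\liminf_n\max_{h\in E}\mathbb E_h\min\{\|\hat h_n-h\|^2,A\}\ge\mathbb E\min\{\|\mathcal N(0,\mathbf I/\iota)\|^2,A\}.$$

Choose coordinates with $H=\mathbf I$. In the families below, $w_*=\theta_0+h/\sqrt N$ and $\nabla^2R(w_*)\to\mathbf I$. By convexity,
$$N(R(w)-R(w_*))\ge\big(\tfrac12-o(1)\big)\min\{N\|w-w_*\|^2,A\}.$$
Letting $A\to\infty$, we see that information $\iota$ implies $\liminf N\mathcal M\ge d/(2\iota)$.

*The case $m/n\to0$.* The whole sample with input density $f_0$ is a smooth parametric experiment with $\iota=1$, which gives the lower bound. Lemma 1 gives $\bar w-w_*=\mathcal O_*(N^{-1/2})$ and $N\,\mathbb E\|\bar w-w_*\|^2\to d$, which gives the upper bound.

*The case $n\ll m\ll n^3$.* The upper bound is Theorem 1. For the lower bound, we construct a family with $\iota=8/(d+10)$.

Put $\lambda=2/(d+10)$. By (10),
$$k=1-\tfrac12\psi_2t^2-\tfrac13\psi_3t^3+\mathcal O(t^4),$$
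with $\psi_j$ evaluated at $\eta$. By Lemma 3, there is a smooth function $a_h$, linear in $h$, such that
$$\mathbb E_0a_h=0,\qquad\mathbb E_0[a_h\psi_2xx^{\mathrm T}]=0,\qquad\mathbb E_0[a_h\psi_3t^3]=3\lambda\|u\|^2h^{\mathrm T}u.$$
Taking the Laplacian in $u$ of the last identity gives $\mathbb E_0[a_h\psi_3\|x\|^2t]=\lambda(d+2)h^{\mathrm T}u$.

Let $\xi_h$ have parameter $\theta_0+h/\sqrt N$ and input density $f_0(1+\delta a_h)$, where $\delta=\sqrt{n/m}\to0$. We pass from $\xi_0$ to $\xi_h$ in two steps and apply Lemma 2 with $K=3$.

First change the input density, keeping $\theta=\theta_0$. Here $e^{-J}=\mathbb E_\xi k$ and $\tilde H=e^J\mathbb E_\xi[\psi_2(\eta+t)\,k\,xx^{\mathrm T}]$. So $-nJ$ and $b_0$ change respectively by
$$n\delta\big(-\lambda\|u\|^2h^{\mathrm T}u+\mathcal O(\|u\|^4)\big)\quad\text{and}\quad\delta\big(\tfrac12\lambda(d+2)h^{\mathrm T}u+\mathcal O(\|u\|^2)\big).$$
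The terms $n^{-j}b_j$ with $j\ge1$ change by $\mathcal O(\delta/n)$.

Next change $\theta$. Along this step $H_\xi=\mathbf I+\mathcal O(N^{-1/2})$. By (8), $-nJ$ changes by
$$nN^{-1/2}\big(h^{\mathrm T}u+\mathcal O(\|u\|^2+N^{-1/2})\big),$$
and each $b_j$ changes by $\mathcal O(N^{-1/2})$.

Write $\zeta=\sqrt n\,u$ and note that $1+\lambda(d+2)/2=\lambda(d+6)$. Adding the changes gives, uniformly on $U_n$,
$$\Lambda:=\log\frac{q_{\xi_h}}{q_{\xi_0}}=\frac1{\sqrt m}\big(4\lambda\,h^{\mathrm T}\Phi(\zeta)+o(1)\big).\tag{14}$$

Condition each local estimate on $U_n$. This changes the product laws by $o(1)$ in total variation and preserves (14). Under $\xi_0$, the moments of $\zeta$ converge to the standard Gaussian ones by Lemma 1. So (6) gives $m\,\mathbb E\Lambda^2\to\iota\|h\|^2$ with
$$\iota=16\lambda^2\cdot\frac{d+10}8=\frac8{d+10}.$$
Since $\mathbb Ee^\Lambda=1$ and $\sup_{U_n}|\Lambda|\to0$, we also have $m\,\mathbb E\Lambda\to-\frac\iota2\|h\|^2$.

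Now sum (14) over the workers. The centered remainders have total variance $o(1)$, and Lyapunov's central limit theorem applies to the main terms. This is the required expansion of the log-likelihood ratio. ∎

### E. Proof of Lemma 1

In this proof, let $u=\hat w-w_*$ and
$$u_1=-\nabla\hat R(w_*),\qquad A=\nabla^2\hat R(w_*)-\mathbf I,\qquad A'=\nabla^3\hat R(w_*)-T.$$
These three quantities are centered sample means, and each is $\mathcal O_*(n^{-1/2})$. By (4), so is $u$. In particular, $\hat w$ is interior except with probability $\mathcal O(n^{-p})$ for every $p$. Expanding $\nabla\hat R(\hat w)=0$ gives
$$u=u_1-Au-\tfrac12(T+A')[u,u]-\tfrac16\nabla^4R(w_*)[u,u,u]+\mathcal O_*(n^{-2}).$$
Substituting this equation into itself twice yields
$$u=u_1+u_2+u_3+\mathcal O_*(n^{-2}),\qquad u_2=-Au_1-\tfrac12T[u_1,u_1],$$
where $u_3$ is a homogeneous cubic polynomial in $(u_1,A,A')$.

A product of $j$ centered sample means has expectation $\mathcal O(n^{-\lceil j/2\rceil})$. For $j=4$, the expectation equals the sum over pairings up to $\mathcal O(n^{-3})$. The model gives
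$$\mathbb Eu_1^{\otimes2}=\mathbf I/n,\qquad\mathbb Eu_1^{\otimes3}=T/n^2,\qquad\mathbb E[A\otimes u_1]=0,$$
the last because $A$ depends only on the inputs. The formulas for the mean and covariance follow.

The pairing formula also gives
$$\mathbb E[u_{1a}u_{1b}u_{2c}]=-\frac{\delta_{ab}T[\mathbf I]_c+2T_{abc}}{2n^2}+\mathcal O(n^{-3}).$$
There are three such terms in $\mathbb Eu^{\otimes3}$, and centering $u$ removes their $T[\mathbf I]$ parts. The third central moment is therefore $(T-3T)/n^2+\mathcal O(n^{-3})$. The last assertion follows from $Z=\sqrt n\,u_1+\mathcal O_*(n^{-1/2})$. ∎

### F. Proof of Lemma 2

Let $G(w)=\sum_{j=1}^n\nabla\ell(w,z_j)$. For $n\ge d$, almost surely $\nabla G\succ0$ everywhere, so $G$ is a diffeomorphism onto its image. Let $\chi$ be continuous and supported near $\theta_0$, and let $\phi_\delta$ be the $\mathcal N(0,\delta\mathbf I)$ density. Changing variables from $w$ to $G(w)$ shows that
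$$\int\chi(w)\,e^{s(w,\xi)^{\mathrm T}G(w)}\phi_\delta(G(w))\det\nabla G(w)\,dw\to\chi(\hat w)\tag{15}$$
boundedly as $\delta\to0$.

Put $\varphi(\omega)=\tilde{\mathbb E}e^{\mathrm i\omega^{\mathrm T}g}$ and $M(\omega)=\tilde{\mathbb E}[L''xx^{\mathrm T}e^{\mathrm i\omega^{\mathrm T}g}]$. The matrix $\nabla G$ is a sum of independent rank-one matrices. The Cauchy–Binet formula and its integral form give
$$\mathbb E_\xi\big[e^{(s+\mathrm i\omega)^{\mathrm T}G}\det\nabla G\big]=\frac{n!}{(n-d)!}\,e^{-nJ}\varphi(\omega)^{n-d}\det M(\omega).$$

For each $y$, the map $x\mapsto g$ has Jacobian determinant $(L')^{d-1}(L'+w^{\mathrm T}x\,L'')$, which is nonzero by (7). So $g$ has a density, and one integration by parts gives $|\varphi(\omega)|\le C/\|\omega\|$. By compactness, $|\varphi|$ is uniformly bounded away from $1$ outside any neighborhood of zero. For $n>2d$, taking expectations in (15) and inverting the Fourier transform gives the exact formula
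$$q_\xi(w)=\frac{n!\,e^{-nJ}}{(n-d)!\,(2\pi)^d}\int\varphi(\omega)^{n-d}\det M(\omega)\,d\omega.$$

The integral outside a small ball is exponentially small. Inside the ball, the integrand is $e^{n\mathcal K+\mathcal D}$, where
$$\mathcal K=\log\varphi=-\tfrac12\omega^{\mathrm T}\tilde V\omega+\mathcal O(\|\omega\|^3),\qquad\mathcal D=\log\det(M/\varphi).$$
Both functions are smooth jointly in $(\omega,w,\xi)$. Apply Laplace's method: substitute $\omega=Y/\sqrt n$ and expand against the Gaussian factor. Odd terms integrate to zero. This gives a uniform expansion in powers of $1/n$ with smooth coefficients and the stated $b_0$.

With $Y\sim\mathcal N(0,\tilde V^{-1})$ and derivatives taken at $\omega=0$, the next coefficient is
$$b_1=\mathbb E\Big[\tfrac1{24}\mathcal K^{(4)}[Y^{\otimes4}]+\tfrac12\mathcal D''[Y^{\otimes2}]+\tfrac12\big(\mathcal D'[Y]+\tfrac16\mathcal K'''[Y^{\otimes3}]\big)^2\Big]-\binom d2.$$

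Now let $F$ be logistic. Tilting by $e^{(\theta-w)^{\mathrm T}g}$ turns the conditional law of $y$ into the model with parameter $w$, under which $g$ has conditional mean zero. This proves $s=\theta-w$, $\tilde V=\tilde H$, formula (10), and $\mathcal D'=0$.

Put $v=x^{\mathrm T}\tilde H^{-1}x$ and evaluate $\psi_j$ at $w^{\mathrm T}x$. The first two terms of $b_1$ are
$$\tfrac18\tilde{\mathbb E}[(\psi_4+3\psi_2^2)v^2]-\tfrac18d(d+2)\qquad\text{and}\qquad-\tfrac12\tilde{\mathbb E}[\psi_2^2v^2]+\tfrac12d^2.$$
The third depends only on $\tilde H$ and $\tilde T$. This proves (11). ∎

### G. Proof of Lemma 3

Let $\bar\rho=F'/(1-F)$ and $\sigma=s(w,\xi_0)^{\mathrm T}x$. Then
$$k=F(\eta)e^{-\sigma\rho(\eta+t)}+(1-F(\eta))e^{\sigma\bar\rho(\eta+t)}.$$
So each $k_\beta$ with $\beta\ne0$ is analytic on $\mathbb R^d$ and vanishes at $x=0$. A linear relation in $L^2(f_0)$ therefore holds on all of $\mathbb R^d$ and does not involve the constant function.

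By (3), as $\eta\to-\infty$,
$$F^{(j)}\sim F\rho^j,\qquad\bar\rho^{(j)}\sim F\rho^{j+1}.\tag{16}$$
Take $x=\lambda x_0$ with $\theta_0^{\mathrm T}x_0<0$ and $\lambda\to\infty$, and evaluate $F$ and $\rho$ at $\eta$. Since $\rho$ is positive and decreasing, $\lambda\rho\to\infty$.

Substitute $u=v/(\lambda\rho)$ and put $t_0=v^{\mathrm T}x_0$. In the sense of Taylor coefficients in $v$, (8), (3) and (16) give
$$\sigma\rho\to-t_0,\qquad\frac{\rho(\eta+t)}\rho\to1,\qquad\frac{\bar\rho(\eta+t)}{F\rho}\to e^{t_0}.$$
Hence $(k-1)/F\to e^{t_0}-1-t_0e^{t_0}$ in the same sense. Equivalently,
$$\frac{k_\beta(\lambda x_0)}{F\cdot(\lambda\rho)^{|\beta|}}\to(1-|\beta|)\,x_0^\beta.\tag{17}$$

Suppose that a linear relation has highest order $j\ge2$. Divide it by $F\cdot(\lambda\rho)^j$ and take the limit. This produces a nonzero form of degree $j$ that vanishes on a half-space, which is impossible. ∎

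### H. Proof of Lemma 4

*Links that are not logistic.* At $w=\theta=\theta_0$, define
$$\gamma(\eta)=\mathbb E[L''\mid x]=\mathbb E[(L')^2\mid x]=\rho\bar\rho,$$
$$\nu(\eta)=\mathbb E[L'L''\mid x]=F'\cdot(\rho+\bar\rho)'.$$
The function $\rho+\bar\rho$ is the derivative of $\log(F/(1-F))$. So $F$ is logistic exactly when $\nu\equiv0$. By (3) and (16), as $\eta\to-\infty$,
$$\gamma\sim F\rho^2,\qquad\gamma'\sim F\rho^3,\qquad\nu=o(F\rho^3).\tag{18}$$

Differentiating the two expressions for $\gamma$ gives
$$\gamma'=\mathbb E[L'''-L'L''\mid x]=\mathbb E[2L'L''-(L')^3\mid x].$$
Together with (8), these identities have two consequences. First,
$$k=1-\tfrac12\gamma t^2-\tfrac16(2\gamma'-\nu)t^3+\mathcal O(\|u\|^4).\tag{19}$$
Here the quadratic part of $s$ does not contribute, because the second-order part of $k$ in $(\sigma,t)$ is $\frac\gamma2((\sigma+t)^2-t^2)$.

Second, at $w=\theta=\theta_0$ both $\tilde H$ and $\tilde V$ have $w$-derivative $\mathbb E_\xi[\gamma'x^{\otimes3}]$. Hence
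$$\nabla_wb_0=\tfrac12\mathbb E_\xi\big[\gamma'\,(x^{\mathrm T}H_\xi^{-1}x)\,x\big].$$
Since $H_\xi=\mathbb E_\xi[\gamma xx^{\mathrm T}]$, the derivative of the first coordinate in a direction $a$ is $\mathbb E_0[a\Omega]$, where
$$\Omega(x)=\tfrac12\gamma'(\eta)(x^{\mathrm T}H^{-1}x)x_1+\gamma(\eta)P(x)$$
for some quadratic form $P$.

Suppose that $\Omega$ lies in the span of $1$ and the $k_\beta$ with $2\le|\beta|\le r$. The identity extends to $\mathbb R^d$ by analyticity. The value at $x=0$ excludes the constant, and (17) and (18) exclude all orders $|\beta|\ge4$. By (19),
$$\Omega=\gamma P_2+(2\gamma'-\nu)P_3$$
for forms $P_2,P_3$ of degrees two and three. Comparing quadratic terms at the origin gives $P_2=P$.

Now restrict to a line through the origin on which neither $x_1$ nor $\eta$ vanishes identically. This gives $\gamma'=c_0(2\gamma'-\nu)$ for a constant $c_0$. By (18), $c_0=1/2$, so $\nu\equiv0$, a contradiction.

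We may therefore take $a_*$ to be the nonzero residual of $\Omega$ after projection onto that span in $L^2(f_0)$. Then $\mathbb E_0[a_*\Omega]>0$, and (9) gives $\dot J=\mathcal O(\|u\|^{r+1})$.

*The logistic link.* Put $p=F(\eta)$. For $j\ge2$, the function $\psi_j(\eta)$ is a polynomial in $p$ of degree $j$ with a simple zero at $p=0$. By (10),
$$\log k=-\sum_{j\ge2}\frac{j-1}{j!}\psi_jt^j.$$
The coefficient of $t^j$ in $k$ is thus a polynomial in $p$ of degree at most $j$. For $j=5$ it equals $-\frac1{30}(\psi_5-5\psi_2\psi_3)$. This polynomial has a simple zero at $p=0$, while $\psi_2\psi_3$ has a double zero. The two are therefore linearly independent.

Since $\theta_0\ne0$, the function $p$ is transcendental over the rational functions of $x$. So the functions $x^\beta p^j$ with $|\beta|,j\le r+2$ are linearly independent in $L^2(f_0)$. Every linear functional on their span has the form $\mathbb E_0[a_*\,\cdot\,]$ for some $a_*$ in that span. Choose $a_*$ such that
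$$\mathbb E_0[a_*x^\beta p^j]=0\quad(|\beta|\ne5),\qquad\mathbb E_0[a_*x^\beta(\psi_5-5\psi_2\psi_3)]=0\quad(|\beta|=5),$$
$$v_*:=\mathbb E_0\big[a_*\psi_2\psi_3\,(x^{\mathrm T}H^{-1}x)^2x\big]\ne0.$$

Then $\mathbb E_0[a_*k]=\mathcal O(\|u\|^{r+3})$. By (10), $\psi_2(\eta+t)k=-t^{-1}\partial_tk$, so also
$$\mathbb E_0[a_*\psi_2(\eta+t)\,k\,xx^{\mathrm T}]=\mathcal O(\|u\|^{r+1}).$$
Hence $\dot J$ and $\dot b_0$ are $\mathcal O(\|u\|^{r+1})$.

Finally, differentiate (11) in $w$ at $w=\theta=\theta_0$, using $k=1+\mathcal O(\|u\|^2)$. The result is
$$\tfrac18\mathbb E_\xi\big[(\psi_5-2\psi_2\psi_3)(x^{\mathrm T}H_\xi^{-1}x)^2x\big]$$
plus a function of the moments $\mathbb E_\xi[x^\beta p^j]$ with $|\beta|,j\le4$. The direction $a_*$ changes neither these moments nor $H_\xi$. Therefore
$$\nabla_w\dot b_1(\theta_0)=\tfrac18(5-2)v_*\ne0.\qquad∎$$
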